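# THE LENGTH OF TRAJECTORIES OF THE CONTINUOUS LINEARIZATION METHOD OF HIGHER ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the continuous linearization method of order $r\ge2$ for smooth convex programming problems in Euclidean space, under the Slater condition and a stability condition on the coefficients. The method converges if the step is small in relation to *one* Lagrange multiplier. We prove that its trajectories have finite length if the same bound holds for *every* multiplier. One multiplier is not enough: every method of order $r\ge3$ with constant coefficients satisfying the stability condition has a convergent trajectory of infinite length on some semialgebraic problem. For a particular fourth order method this happens on an open set of initial data, with a linear objective and linear and quadratic constraints.

**Keywords:** Linearization method, convex programming, Lagrange multipliers, finite length, self-contracted curves.

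## 1. INTRODUCTION

We deal with the problem

$$J(u)\to\inf,\qquad u\in U=\{z\in U_0:\ g_i(z)\le0,\ i=1,\dots,m\}.\tag{1}$$

The set $U_0\subseteq\mathbf E^n$ is closed and convex. The functions $J,g_i$ are convex on $\mathbf E^n$, and their gradients have a common Lipschitz constant $L>0$. We assume that the optimal value $J_*$ is attained on a nonempty set $U_*$, and that

$$g_i(\bar u)<0,\quad i=1,\dots,m,\quad\text{for some }\bar u\in U_0.\tag{2}$$

The set of Lagrange multipliers

$$\Lambda=\Big\{\lambda\in\mathbf E^m_+:\ J(z)+\sum_i\lambda_ig_i(z)\ge J_*\ \text{ for all }z\in U_0\Big\}\tag{3}$$

is then nonempty and compact. Let $\ell_{\min}$ and $\ell_{\max}$ be the least and the greatest value of $\sum_i\lambda_i$ on $\Lambda$. Both are zero if $m=0$.

Continuous linearization methods of the second, third and fourth order were studied in [1], [12] and [13], and the fourth order projection-gradient method in [11]. Nedić, Jaćimović and Antipin [13] bound the step in terms of one multiplier. They prove that the trajectory converges and that its derivatives are square integrable, and they conclude that linearizing the constraints preserves the convergence properties of the projection method.

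Square integrability leaves open whether the method travels a finite distance. Finite length is known for steepest descent curves of convex functions [10], [6] and for proximal gradient iterations [2]. These results rest on self-contractedness, which inertia destroys. For momentum and SQP iterations, finite length has been derived from the Kurdyka–Łojasiewicz inequality, in particular for semialgebraic data [8], [3].

We show that for the linearization method the answer depends on the whole set $\Lambda$. A step bound involving $\ell_{\min}$ gives convergence. The same bound with $\ell_{\max}$ gives finite length, without any Łojasiewicz assumption (Theorem 1). For $r\ge3$, no bound involving only $\ell_{\min}$ gives finite length, even for semialgebraic data (Theorem 2). In particular, there is a quadratically constrained problem satisfying the hypotheses of [13] on which the linearization method has trajectories of infinite length, while the projection method with the same parameters has none (Theorem 3).

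## 2. THE METHOD

The method of order $r\ge2$ is the equation

$$\sum_{j=1}^r\beta_j(t)u^{(j)}+u=P_{U(u)}\big[u-\alpha(t)J'(u)\big],\qquad t\ge0,\quad\beta_1\equiv1,\tag{4}$$

where $P$ denotes projection and

$$U(u)=\{z\in U_0:\ g_i(u)+\langle g_i'(u),z-u\rangle\le0,\ i=1,\dots,m\}.$$

A *trajectory* is any $C^r$ solution on $[0,\infty)$; uniqueness is not assumed. We suppose that $\alpha$ is continuous, $\beta_j\in C^1$, and

$$0<\alpha_0\le\alpha(t)\le\alpha_1,\qquad\int_0^\infty|\beta_j'(t)|\,dt<\infty,\qquad b_j=\lim_{t\to\infty}\beta_j(t)>0.\tag{5}$$

Put

$$q(s)=\sum_{j=1}^rb_js^j,\qquad\theta=1+\inf_{\omega\ne0}\operatorname{Re}\frac1{q(i\omega)}.$$

We call the coefficients *admissible* if $q(s)/s$ is a Hurwitz polynomial (all its roots have negative real parts) and $\theta>0$. Letting $\omega\to0$ shows that $\theta\le1-b_2<1$. Our step conditions have the form

$$\alpha_1L(1+\ell)<2\theta.\tag{6}$$

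These assumptions cover those of [13]. There $r=4$, the $\beta_j$ are monotone, and for some $\lambda^*\in\Lambda$ the number $A=\alpha_1L(1+2\sum_i\lambda_i^*)$ satisfies, among other conditions,

$$1-A>b_2,\qquad(1-A)b_2^2+b_4>2b_3,\qquad(1-A)b_3^2>2b_2b_4,\qquad b_2b_3>3b_4.\tag{7}$$

In [13] the term $2b_2b_4$ is printed with the opposite sign. We use the sign produced by integration by parts in formula (23) of that paper.

The last inequality in (7) makes $q(s)/s$ Hurwitz. The first three make all coefficients of

$$\begin{aligned}\operatorname{Re}q(i\omega)+(1-A)|q(i\omega)|^2={}&(1-A-b_2)\omega^2+\big[(1-A)(b_2^2-2b_3)+b_4\big]\omega^4\\&+(1-A)\big[(b_3^2-2b_2b_4)\omega^6+b_4^2\omega^8\big]\end{aligned}$$

positive. Hence $\theta\ge A$, and (6) holds with $\ell=\sum_i\lambda_i^*$.

Denote the right-hand side of (4) by $w$, and put $d=w-u$. Since $w\in U(u)$,

$$w\in U_0,\qquad g_i(w)\le\tfrac L2\|d\|^2,\quad i=1,\dots,m.\tag{8}$$

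Every $\zeta\in U$ belongs to $U(u)$, so $\langle d+\alpha J'(u),w-\zeta\rangle\le0$. Convexity of $J$ and the Lipschitz condition then give

$$\langle d,w-\zeta\rangle\le\alpha\Big[J(\zeta)-J(w)+\tfrac L2\|d\|^2\Big],\qquad\zeta\in U.\tag{9}$$

## 3. THE CONDITIONS FOR FINITE LENGTH

**Theorem 1.** *Suppose that*

1) *problem (1) satisfies the assumptions of Section 1;*

2) *the parameters satisfy (5), and the coefficients are admissible.*

*Then the following holds for every trajectory.*

(a) *If (6) holds with $\ell=\ell_{\min}$, then $u(t)$ converges to a point of $U_*$, and $u',\dots,u^{(r)}$ tend to zero and are square integrable.*

(b) *If (6) holds with $\ell=\ell_{\max}$, then moreover*

$$\int_0^\infty\sum_{j=1}^r\|u^{(j)}(t)\|\,dt<\infty.$$

Part (a) extends the theorem of [13] to all orders by a standard Lyapunov argument. The new assertion is (b).

**Proof.** *Step 1: a Lyapunov function for every feasible point.* Fix $\ell\ge\ell_{\min}$ satisfying (6), and put $\theta_1=\alpha_1L(1+\ell)/2<\theta$. Define

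$$X=(u',\dots,u^{(r-1)}),\qquad v=u+\sum_{j=2}^r\beta_j(t)u^{(j-1)},\qquad\sigma^2=\|X\|^2+\|d\|^2.$$

For large $t$, the quantity $\sigma$ is comparable to $\sum_{j=1}^r\|u^{(j)}\|$. Also

$$v'=d+e,\qquad e=\sum_{j=2}^r\beta_j'u^{(j-1)}.$$

We use the strict Kalman–Yakubovich–Popov lemma [14] in the following form. Let $X'=FX+fd$ be a system with a Hurwitz matrix $F$, a scalar input $d$ and an output $o^TX$. Suppose its transfer function $H$ satisfies $\operatorname{Re}H(i\omega)+\varkappa>0$ for all $\omega\in\mathbf R\cup\{\infty\}$. Then for some symmetric matrix $S$ the form

$$X^TS(FX+fd)-d\,o^TX-\varkappa d^2$$

is negative definite in $(X,d)$. Setting $d=0$ shows that $S$ is positive definite.

Apply this to one coordinate of the equation $\sum b_ju^{(j)}=d$, with state $X$ and output $-\sum_{j\ge2}b_ju^{(j-1)}$. The eigenvalues of $F$ are the roots of $q(s)/s$, and $H(s)=1/q(s)-1/s$. Thus $\varkappa=1-\theta_1$ is allowed. Negative definiteness persists when $b_j$ is replaced by $\beta_j(t)$ for large $t$. Summing over the coordinates, we obtain a positive definite quadratic form $S(X)$ and constants $c>0$, $t_0$ such that

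$$\tfrac12\tfrac d{dt}S(X)+c\sigma^2\le\langle d,u-v\rangle+(1-\theta_1)\|d\|^2,\qquad t\ge t_0.$$

For $\zeta\in U$ put

$$V_\zeta=\tfrac12\|v-\zeta\|^2+\tfrac12S(X).$$

We have $\langle e,v-\zeta\rangle\le\psi(t)V_\zeta$, where $\psi$ is a constant multiple of $\sum|\beta_j'|$ and hence integrable. Therefore

$$V_\zeta'+c\sigma^2\le\langle d,w-\zeta\rangle-\theta_1\|d\|^2+\psi V_\zeta.$$

Define

$$I(t)=J(w)+\tfrac{L\ell}2\|d\|^2.$$

By (9),

$$V_\zeta'+c\sigma^2+\alpha(t)\big[I(t)-J(\zeta)\big]\le\psi V_\zeta,\qquad t\ge t_0,\quad\zeta\in U.\tag{10}$$

*Step 2: proof of (a).* From (3), (8) and $\ell\ge\ell_{\min}$ we get $I(t)\ge J_*$. So for every $\zeta\in U_*$, inequality (10) shows that $V_\zeta$ has a finite limit and that $\sigma^2+I-J_*$ is integrable.

Choose $s_k\to\infty$ along which $\sigma\to0$, $I\to J_*$ and $w$ converges, say to $u_\infty$. By (8), $u_\infty\in U_*$. Since $V_{u_\infty}(s_k)\to0$, the function $V_{u_\infty}$ tends to zero. Thus $u\to u_\infty$ and $X\to0$. Finally, (9) with $\zeta=u_\infty$ gives $(1-\theta_1)\|d\|\le\|u-u_\infty\|$, so $u^{(r)}\to0$.

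*Step 3: the role of the largest multiplier.* Under the hypothesis of (b) we may take $\ell>\ell_{\max}$. We construct a bounded function $z(t)$ such that

$$z(t)\in U,\qquad J(z(t))\le I(t),\qquad\|z(t)-w(t)\|\le\text{const}\cdot\|d(t)\|.\tag{11}$$

If $m=0$, take $z=w$. Let $m\ge1$. There is $u_c\in U_0$ with

$$J(u_c)+\ell\max_ig_i(u_c)<J_*.$$

Indeed, otherwise the convex theorem of the alternative [15, Theorem 21.1] would give weights $\mu_i\ge0$, $\sum\mu_i=1$, such that $J+\ell\sum\mu_ig_i\ge J_*$ on $U_0$. Then $\ell\mu\in\Lambda$, contrary to $\ell>\ell_{\max}$.

By (3), the number $\delta_c=-\max_ig_i(u_c)$ is positive. We also have $J(u_c)-J_*<\ell\delta_c$. Put

$$z=(1-\pi)w+\pi u_c,\qquad\frac\pi{1-\pi}=\frac{L\|d\|^2}{2\delta_c}.$$

By (8) and convexity, $z\in U$. Convexity also gives

$$(1-\pi)\big[J(z)-J(w)\big]\le\pi\big[J(u_c)-J(z)\big]\le\pi\ell\delta_c,$$

which is the second relation in (11). The third holds because $w$ is bounded and $\pi\le\sqrt\pi\le\|d\|\sqrt{L/(2\delta_c)}$.

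Put $R_\zeta=\sqrt{2V_\zeta}$. From (11) we obtain a constant $C_1$ such that

$$\big|R_\zeta(t)-\|z(t)-\zeta\|\big|\le C_1\sigma(t),\qquad t\ge t_0,\quad\zeta\in U.\tag{12}$$

*Step 4: a geometric inequality.* Let $z_0,\dots,z_N\in\mathbf E^n$ and $\epsilon_k\ge0$ satisfy

$$\|z_{k+1}-z_l\|\le\|z_k-z_l\|+\epsilon_k,\qquad0\le k<l\le N.\tag{13}$$

We claim that, with $\Gamma$ depending only on $n$,

$$\sum_{k<N}\|z_{k+1}-z_k\|\le\Gamma\Big(\|z_N-z_0\|+\sum_{k<N}\epsilon_k\Big).\tag{14}$$

A finite sequence in a normed space is *self-contracted* if, for each of its terms, the distances to it from the preceding terms do not increase. Stepanov and Teplitskaya [16, Theorem 3.1] proved that in finite dimension the length of such a sequence is at most a constant times the distance between its ends. The constant depends only on the normed space.

Give $\mathbf E^n\times\mathbf R$ the norm $\|z\|+|s|$. Inequality (13) says exactly that the points $(z_k,\sum_{i<k}\epsilon_i)$ are self-contracted in this norm. This proves (14).

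*Step 5: sampling the trajectory.* Put

$$h=I+c_1\sigma^2,\qquad c_1=\frac c{2\alpha_1}.$$

Let $K\ge1$ be a number to be chosen below. The constants $C_i$ will not depend on $K$. Put $T_k=t_0+kK$, and let $t_k$ be the first point at which the continuous function $h$ attains its minimum on $[t_0,T_k]$. Then $t_k\le t_{k+1}$. Write $z_k=z(t_k)$ and $\sigma_k=\sigma(t_k)$.

For $t\in[t_0,T_l]$, relation (11) gives

$$h(t)-J(z_l)\ge h(t_l)-I(t_l)=c_1\sigma_l^2.$$

Hence (10) implies

$$V_{z_l}'+\tfrac c2\sigma^2+\alpha_0c_1\sigma_l^2\le\psi V_{z_l}\qquad\text{on }[t_0,T_l].\tag{15}$$

We draw two conclusions from (15).

First, the values $R_{z(s)}(t)$, $s,t\ge t_0$, are uniformly bounded. Gronwall's inequality therefore gives, for $k<l$,

$$R_{z_l}(t_{k+1})\le R_{z_l}(t_k)+C_2\int_{t_k}^{t_{k+1}}\psi\,dt.$$

By (12), the points $z_k$ satisfy (13) with

$$\epsilon_k=C_1(\sigma_k+\sigma_{k+1})+C_2\int_{t_k}^{t_{k+1}}\psi\,dt.$$

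Put $D_N=\sum_{k<N}\|z_{k+1}-z_k\|$ and $\Sigma_N=\sum_{k\le N}\sigma_k$. Then (14) yields

$$D_N\le C_3(1+\Sigma_N).\tag{16}$$

Second, take $l=k+1$ in (15), multiply by $\exp(-\int_{t_k}^t\psi)$, and integrate over $[t_k,T_{k+1}]$. This interval contains $[T_k,T_{k+1}]$. Using (12), we get

$$\int_{T_k}^{T_{k+1}}\sigma^2dt+K\sigma_{k+1}^2\le C_4^2\big(\|z_{k+1}-z_k\|+C_1\sigma_k\big)^2.\tag{17}$$

In particular,

$$\Sigma_N\le\sigma_0+C_4K^{-1/2}(D_N+C_1\Sigma_N).$$

Choose $K$ so that $C_4K^{-1/2}(C_3+C_1)\le\frac12$. Together with (16), this shows that $\Sigma_N$ and $D_N$ are bounded. By (17) and the Cauchy–Schwarz inequality,

$$\int_{t_0}^{T_N}\sigma\,dt\le C_4\sqrt K\,(D_N+C_1\Sigma_N)$$

is bounded as well. This proves (b). ∎

Under the hypotheses of [13], read as in (7), the length is therefore finite in each of the following cases.

- The multiplier is unique.
- The constraints are affine. Multiplying them by a large constant changes neither the method nor $L$, and makes $\ell_{\max}$ arbitrarily small.
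- There are no functional constraints. This is the projection-gradient method of [11], on an arbitrary closed convex set.

## 4. TRAJECTORIES OF INFINITE LENGTH

We write $f\asymp g$ if $f/g$ lies between two positive constants for large $t$.

**Theorem 2.** *Suppose that*

1) *$r\ge3$, the coefficients $\beta_j(t)\equiv b_j$ are admissible, and $\alpha(t)\equiv1$;*

2) *$a\ge2$ is an even integer and $\varepsilon_0>0$.*

*Then there is a problem (1) in $\mathbf E^5$ that satisfies the assumptions of Section 1, has a linear objective, three semialgebraic constraints and a unique solution, and for which*

$$L(1+2\ell_{\min})<\varepsilon_0,$$

*while some trajectory converges to the solution with*

$$\|u'(t)\|\asymp t^{-a/(2a-2)}.$$

This trajectory has infinite length. Since $a/(2a-2)\to1/2$, square integrability in Theorem 1(a) and in [13] cannot be replaced by integrability with any smaller exponent.

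The mechanism is as follows. One variable tends to zero slowly. The multipliers of the projection subproblem settle at a point of $\Lambda$ where a second, transversal variable is marginally stable, and that variable keeps rotating. This resembles the self-stabilization of gradient descent at the edge of stability [5].

**Proof.** *Step 1: the critical frequency.* For small $k>0$, the polynomial $q+k$ is Hurwitz, because the simple root of $q$ at zero moves to the left. For $0<k\le1$ it has no root on the imaginary axis, because $\theta>0$. Hence $q+1$ and $Q=q+\frac12$ are Hurwitz.

The argument of $Q(i\omega)$ increases from $0$ to $r\pi/2>\pi$ as $\omega$ runs over $[0,\infty)$, and its derivative $\operatorname{Re}(Q'/Q)(i\omega)$ is positive. From now on, let $\omega$ be the largest number for which $Q(i\omega)$ is real and negative. Then

$$q(i\omega)=-\gamma_0,\qquad\gamma_0>\tfrac12,\qquad\operatorname{Re}q'(i\omega)<0.\tag{18}$$

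*Step 2: the problem.* Write $u=(x,\xi,\eta,y)$, where $x\in\mathbf C=\mathbf E^2$. Take $U_0=\mathbf E^5$ and

$$J=y,\qquad g_1=-y,\qquad g_2=\varepsilon\big(G(x,\eta)-y\big),\qquad g_3=\varepsilon\big(\phi(\xi)-\eta\big),\tag{19}$$

where

$$G=\tfrac B2\big(|x|^p+\eta^p\big)^{2/p}.$$

Here $\phi(\xi)=\xi^a$ for $|\xi|\le1$, and $\phi$ is continued by its tangents outside this interval. We shall choose first the even integer $p\ge2$, then $B>0$, and finally $\varepsilon\in(0,1)$.

The function $G$ is convex, homogeneous of degree two and smooth away from the origin, so its gradient is Lipschitz. Thus $L$ can be taken proportional to $\varepsilon$. Condition (2) holds, $U_*=\{0\}$, and

$$\Lambda=\{\lambda\ge0:\ \lambda_1+\varepsilon\lambda_2=1,\ \lambda_3=0\}.$$

So $\ell_{\min}=1$ and $\ell_{\max}=1/\varepsilon$, and $L(1+2\ell_{\min})<\varepsilon_0$ for small $\varepsilon$.

*Step 3: the projection.* Let $x\ne0$, $0<\xi<1$ and $\eta>0$. Put

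$$\rho=(\eta/|x|)^p,\qquad E=\eta/\xi^a,\qquad\tau=\xi^{a-1},\qquad M=B(1+\rho)^{2/p-1}.$$

Then

$$G=\tfrac M2(1+\rho)|x|^2,\qquad G_x=Mx,\qquad G_\eta=M\rho|x|^2/\eta.$$

Consider the linear system for $(\delta,\gamma,\chi)$

$$\delta=E^{-1}-1-a^2\tau^2\chi,\qquad\gamma=\tfrac12(1+\rho)+\rho\delta,\qquad\chi=\delta+\gamma\rho^{1-2/p}.\tag{20}$$

It is triangular when $\tau=0$. So near the point

$$\rho=\rho_0:=2\gamma_0-1,\qquad E=1,\qquad\tau=0$$

its solution is a smooth function of $(\rho,E,\tau^2)$. At that point $\delta=0$, $\gamma=\gamma_0$ and $\chi=\chi_0>0$. Define

$$d=\big(-\gamma x,\ -a\chi E\tau^2\xi,\ \delta\eta,\ -y\big),\qquad\nu=\Big(1-\frac\gamma M-y,\ \frac\gamma{\varepsilon M},\ \frac{\chi\eta}\varepsilon\Big).\tag{21}$$

The first two equations in (20) say that the linearizations of $g_3$ and $g_2$ vanish at $u+d$. The linearization of $g_1$ vanishes there too. The third equation gives $d+J'+\sum\nu_ig_i'=0$.

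Take $B>\gamma_0(2\gamma_0)^{1-2/p}$. Then all $\nu_i$ are positive when $(\rho,E,\tau,y)$ is near $(\rho_0,1,0,0)$. In this region, therefore, $u+d$ is the projection in (4).

*Step 4: a reduced system.* The equation for $y$ is $\sum b_jy^{(j)}+y=0$. It is decoupled and exponentially stable, and we take $y\equiv0$. For the other variables put

$$Z_j=x^{(j)}/x,\qquad W_j=\xi^{(j)}/\xi,\qquad H_j=\eta^{(j)}/\eta.$$

Equation (4) becomes

$$\begin{gathered}Z_j'=Z_{j+1}-Z_1Z_j,\quad W_j'=W_{j+1}-W_1W_j,\quad H_j'=H_{j+1}-H_1H_j\quad(1\le j<r),\\ \rho'=p\rho(H_1-\operatorname{Re}Z_1),\qquad E'=E(H_1-aW_1),\qquad\tau'=(a-1)\tau W_1,\end{gathered}\tag{22}$$

where $Z_r,W_r,H_r$ are determined by

$$\sum_{j=1}^rb_jZ_j=-\gamma,\qquad\sum_{j=1}^rb_jW_j=-a\chi E\tau^2,\qquad\sum_{j=1}^rb_jH_j=\delta.\tag{23}$$

By (18), this smooth autonomous system has the equilibrium

$$\tau=0,\quad W=H=0,\quad E=1,\quad\rho=\rho_0,\quad Z_j=(i\omega)^j.$$

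Any solution that stays near the equilibrium and has $\tau>0$ gives a trajectory of (4). One recovers $\xi,\eta,|x|$ from $\tau,E,\rho$, and the argument of $x$ by integrating $\operatorname{Im}Z_1$.

*Step 5: the spectrum.* The linearization of (22) is block triangular with respect to the groups $\tau$, $W$, $(E,H)$, $(\rho,Z)$.

The first block is zero, and $\tau$ does not enter the other linearized equations. The eigenvalues of the second block are the roots of $q(s)/s$. The third block comes from the equation $\sum b_jE^{(j)}+E=1$, so its eigenvalues are the roots of $q+1$.

The fourth block comes from the equation

$$\sum b_jx^{(j)}=-\tfrac12\big(1+|x|^{-p}\big)x,$$

taken modulo rotations of $x$. Substitute $x=\rho_0^{-1/p}e^{i\omega t}(1+f)$ and put

$$F_\pm(s)=q(s\pm i\omega)+\gamma_0,\qquad\kappa=p\rho_0/4.$$

The linearized equation is $F_+(d/dt)f=\kappa(f+\bar f)$. Together with its conjugate, it has the characteristic polynomial

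$$\Delta=(F_+-\kappa)(F_--\kappa)-\kappa^2=F_+F_--\kappa(F_++F_-).\tag{24}$$

Factoring out rotations removes one zero root. So the eigenvalues of the fourth block are the roots of $\Delta(s)/s$. None of them is zero, since $\Delta'(0)=-2\kappa\operatorname{Re}q'(i\omega)>0$.

Suppose that $\Delta(i\beta)=0$ for some real $\beta\ne0$. The values $F_\pm(i\beta)$ cannot both vanish, since by the maximality of $\omega$ this would require both $|\beta+\omega|\le\omega$ and $|\beta-\omega|\le\omega$. By (24), neither vanishes, and

$$\frac1{F_+(i\beta)}+\frac1{F_-(i\beta)}=\frac1\kappa.$$

The left-hand side does not depend on $p$. The function $1/F_++1/F_-$ has a simple pole at zero with the nonzero real residue $2\operatorname{Re}(1/q'(i\omega))$. So the imaginary part of the left-hand side is a nonzero rational function of $\beta$, and it has finitely many zeros.

Consequently only finitely many values of $p$ give purely imaginary eigenvalues. We choose an even $p$ different from all of them.

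*Step 6: the slow solution.* The linearization now has a simple zero eigenvalue, with eigenvector along the $\tau$-axis, and no other eigenvalue on the imaginary axis. By the center manifold theorem [9], there is a locally invariant $C^2$ curve tangent to this axis.

On this curve the other variables differ from their equilibrium values by $O(\tau^2)$, and their derivatives with respect to $\tau$ are $O(\tau)$. Hence $\tau'=O(\tau^3)$ and $W_j'=O(\tau^4)$. By (22), $W_j=O(\tau^4)$ for $2\le j\le r$. Then (23) gives $W_1=-a\chi_0\tau^2+O(\tau^4)$, so

$$\tau'=-a(a-1)\chi_0\tau^3+O(\tau^5).\tag{25}$$

A solution of (25) with small $\tau(0)>0$ satisfies $\tau\asymp t^{-1/2}$. Along the corresponding trajectory,

$$|x'|\asymp|x|\asymp\eta\asymp\xi^a\asymp t^{-a/(2a-2)}.$$

The derivatives $\xi'=O(\xi^{2a-1})$ and $\eta'=\eta H_1$ are $o(\xi^a)$. This proves the theorem. ∎

For the fourth order method below, the constraints can be taken quadratic and the slow solution is attracting.

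**Theorem 3.** *Suppose that*

1) *$r=4$, $\beta_2\equiv\frac38$, $\beta_3\equiv\frac1{16}$, $\beta_4\equiv\frac1{256}$ and $\alpha\equiv1$;*

2) *$B>5$, $0<B\varepsilon<\frac1{30}$, and the problem in $\mathbf E^5$ is*

$$y\to\inf,\qquad-y\le0,\qquad\varepsilon\big(\tfrac B2(x_1^2+x_2^2+\eta^2)-y\big)\le0,\qquad\varepsilon(\xi^2-\eta)\le0.$$

*Then the hypotheses of the convergence theorem of [13] hold, and every trajectory converges to the solution $0$. For a nonempty open set of initial data $(u(0),u'(0),u''(0),u'''(0))$,*

$$\int_0^T\|u'(t)\|\,dt\asymp\ln T.$$

*With the same parameters, every trajectory of the projection-gradient method for this problem has finite length.*

**Proof.** Take $L=B\varepsilon$ and $\lambda^*=(1,0,0)$, so that $A=3B\varepsilon<0.1$. Substitution verifies (7), as well as the conditions

$$b_2-\tfrac32b_3-b_3b_4>0,\qquad b_2b_3-3b_4-b_2b_4^2>0$$

of [13]. Convergence follows from Theorem 1(a). The last assertion is Theorem 1(b) with $m=0$ and $U$ in place of $U_0$.

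Near the origin the problem is (19) with $a=p=2$. We have $1+q(s)=(1+s/4)^4$, so

$$\omega=4,\qquad\gamma_0=5,\qquad\rho_0=9,\qquad\kappa=\tfrac92.$$

The requirement on $B$ in Step 3 is $B>5$. With $\varsigma=1+s/4$ and $Y=\varsigma^2$, formula (24) becomes

$$\Delta=\big((\varsigma+i)^4-\tfrac12\big)\big((\varsigma-i)^4-\tfrac12\big)-\tfrac{81}4=(Y-1)(Y^3+5Y^2+10Y+20).$$

The root $Y=1$ gives $s=0$ and $s=-8$. The cubic is increasing on the real line, and its real root $Y_0$ lies in $(-4,-3.5)$. This root gives $\operatorname{Re}s=-4$. The other two roots satisfy

$$|Y|=\sqrt{20/|Y_0|}<2.4,\qquad\operatorname{Re}Y=\frac{|Y_0|-5}2<-0.5.$$

For them $(\operatorname{Re}\varsigma)^2=(|Y|+\operatorname{Re}Y)/2<1$, so $\operatorname{Re}s<0$.

Thus all nonzero eigenvalues of the linearization of (22) have negative real parts, and zero is asymptotically stable for (25). By the reduction principle [4, Chapter 1, Theorem 2], the equilibrium of (22) is asymptotically stable, and every solution starting near it differs by an exponentially small term from a solution on the center manifold.

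If $\tau(0)>0$, then $\tau$ stays positive and $\tau'/\tau=W_1\to0$. So $\tau$ does not decay exponentially, and therefore $\tau\asymp t^{-1/2}$.

We may also allow arbitrary small initial data for $y$, since $y$ is decoupled and decays exponentially. The initial data obtained in this way form an open set. The trajectories issuing from them are unique, since the right-hand side of (4) is smooth in the region of Step 3. As in Step 6, they satisfy $\|u'(t)\|\asymp1/t$. ∎

For the method of Theorem 3,

$$\operatorname{Re}\frac1{q(4i\sqrt s)}=\frac{s-6}{s^3+4s^2+4s+16},\qquad s>0,$$

so $\theta=5/8$. Theorem 1 guarantees finite length when $\alpha_1L(1+\ell_{\max})<5/4$. In Theorem 3 this quantity equals $B(1+\varepsilon)$, which can be any number above $5$. For this method, therefore, the bound in Theorem 1(b) cannot be improved by more than a factor of four.

## 5. CONCLUSION

To prove convergence, it suffices to compare the trajectory with a solution, and any one multiplier serves for this. To bound its length, we compare it with feasible points near the trajectory itself, and the cost of restoring feasibility is governed by the largest multiplier. Theorems 2 and 3 show that the difference is real for $r\ge3$, and that linearizing the constraints can destroy a property which the projection method has.

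In practice one can use the estimate

$$\ell_{\max}\le\frac{J(\bar u)-J_*}{\min_i|g_i(\bar u)|},$$

which follows from (2) and (3). A step that satisfies (6) with this value of $\ell$ gives finite length.

We have not determined the best constant in Theorem 1(b), nor whether a bound involving only $\ell_{\min}$ gives finite length when $r=2$.
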